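# AN ELEMENTARY PROOF OF ACCURACY ESTIMATES FOR SUBOPTIMAL SOLUTIONS TO SMOOTH STATIC TEAM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Gnecco, Sanguineti, and Gaggero on the accuracy of team strategies built from $k$ cosine, sigmoidal, or Gaussian units. Their setting is kept: a static team with compact state space, compact convex information sets, box-shaped decision sets, a positive $\mathcal C^m$ density, a $\mathcal C^m$ utility that is strongly concave in each decision ($m\ge2$), and interior best responses. The loss in value is shown to be at most quadratic in the error on the strategies, and all three kinds of units are handled by truncating a Fourier series. If $\bar d$ is the largest information dimension, the loss is $O(k^{-2(m-1)/\bar d})$ for cosines and Gaussians and $O(k^{-4(m-1)/(2(m-1)+3\bar d)})$ for sigmoids, with constants that depend on the problem. The original rate $k^{-1/2}$ follows under weaker smoothness conditions than the original ones.

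**Key words.** static team, stochastic information structure, best response, suboptimal solutions, approximation schemes, Fourier series

**AMS subject classifications.** 90B50, 90C15, 91A35, 41A25, 41A30

## 1. Introduction

In a *team*, several *decision makers (DMs)* pursue one objective while each acts on information of its own [8, 12]. The team is *static* when no DM's information is affected by the decisions of the others. Optimal strategies can seldom be written down outside the linear-quadratic-Gaussian case. It is therefore natural to restrict them to combinations of $k$ simple functions and to ask how much value is lost.

Gnecco, Sanguineti, and Gaggero [3] answered this question for smooth teams with separately strongly concave utility and interior best responses. Their main result [3, Theorem 4.3] bounds the loss by $Ck^{-1/2}$ for cosines, sigmoids, and Gaussians, provided that the smoothness $m$ of the data is large enough compared with the information dimensions. We know of no proof other than theirs, which has two parts. The first obtains smooth optimal strategies by bounding higher derivatives uniformly along a maximizing sequence. The second treats the three bases by means of the Sobolev extension and embedding theorems, a multivariate Bernstein theorem, the Maurey–Jones–Barron lemma, Barron's theorem on sigmoids, Bessel potentials, and a Rademacher-complexity estimate.

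The proof given here uses none of these tools. Beyond calculus and integration, it needs the implicit function theorem, the Arzelà–Ascoli theorem, and Parseval's identity. It rests on three observations.

1. Compactness is needed only for Lipschitz functions. Once an optimal strategy exists, it is a best response, and every best response is smooth.
2. The first variation of the value vanishes at the optimum. A loss of order $k^{-1/2}$ thus requires the strategies only to accuracy $k^{-1/4}$.
3. A truncated Fourier series achieves this accuracy. It is already a sum of cosine units, it becomes a sum of Gaussians after a change of variables, and its terms can be replaced by staircases to give sigmoids.

The ingredients have precedents. Improvement by successive best responses, combined with compactness, is used in [2, 3]; see also [7]. The implicit function theorem is applied to best responses in [3], and equicontinuity of best responses in Bayesian games is studied in [4, 14]. Stationarity in teams goes back to Radner [12], and the resulting quadratic error bound is a standard feature of Ritz methods. Converting a trigonometric polynomial into a network term by term is the scheme of Mhaskar and Micchelli [10], and staircase approximation of sinusoids appears in Barron [1]. The rate $k^{-r/d}$ for Gaussian approximation of $\mathcal C^r$ functions of $d$ variables is known from Mhaskar [9]. We derive it from the link between equally spaced Gaussians and polynomials, exploited by Platte and Driscoll [11], and from the classical Chebyshev substitution. Our contribution is to assemble these ideas into a short, self-contained proof that also strengthens the theorem.

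Among related works, [5] proves existence of optimal team strategies under different assumptions, and [13] proves asymptotic optimality of quantized ones. For centralized control, [6] obtains a rate $k^{-1/2}$ with random features, assuming regularity of the benchmark policy.

Section 2 states the problem. Sections 3 and 4 present the results on optimal and suboptimal strategies. Section 5 applies them to a production model, and section 6 comments on their scope. The proofs are collected in section 7.

## 2. Problem formulation

The model and the assumptions are those of [3]. The data are the following.

- A state of the world $x\in X\subset\mathbb R^{d_0}$.
- For each DM $i=1,\dots,n$, an information vector $y_i\in Y_i\subset\mathbb R^{d_i}$ and a decision $a_i\in A_i\subset\mathbb R^{l_i}$. We put $Y=\prod_iY_i$, $A=\prod_iA_i$, and $\bar d=\max_{1\le i\le n}d_i$.
- A probability density $\rho(x,y)$ on $X\times Y$ and a utility $u(x,y,a)$ on $X\times Y\times A$.

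A *strategy* of DM $i$ is a measurable map $s_i:Y_i\to A_i$. For an $n$-tuple $s$ of strategies we write $s(y)=(s_1(y_1),\dots,s_n(y_n))$. The subscript $-i$ means that the $i$th entry is omitted.

**Problem TO (team optimization).** *Find an $n$-tuple $s^\circ$ of strategies that maximizes*
$$v(s)\triangleq\int_{X\times Y}\rho(x,y)\,u(x,y,s(y))\,dx\,dy .$$

**Assumption A1.** $X$ is compact. Each $Y_i$ and each $A_i$ is compact and convex and has nonempty interior. For an integer $m\ge2$, the functions $u$ and $\rho$ are of class $\mathcal C^m$ on open sets containing $X\times Y\times A$ and $X\times Y$, respectively, and $\rho>0$.

**Assumption A2.** For some $\tau>0$ and every $i$, the function $u+\tau\|a_i\|^2$ is concave in $a_i$. Under A1, this means that $\nabla^2_{a_ia_i}u\preceq-2\tau I$ on $X\times Y\times A$.

Let $\rho_i$ be the marginal density of $y_i$. By A1, it is continuous and positive on $Y_i$. For an $n$-tuple $s$, define
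$$F_i^s(y_i,a_i)\triangleq\int_{X\times Y_{-i}}\rho(x,y)\,u\big(x,y,a_i,s_{-i}(y_{-i})\big)\,dx\,dy_{-i}.$$
Then $F_i^s/\rho_i$ is the conditional expected utility of DM $i$. By Fubini's theorem, every strategy $s_i'$ satisfies
$$v(s_i',s_{-i})=\int_{Y_i}F_i^s\big(y_i,s_i'(y_i)\big)\,dy_i. \tag{1}$$

**Assumption A3.** For all $s$, $i$, and $y_i\in Y_i$, the maximum of $F_i^s(y_i,\cdot)$ over $A_i$ is attained at an interior point of $A_i$.

## 3. Smoothness of optimal strategies

For an open set $B\subset\mathbb R^d$, let $\mathcal C_c^r(B)$ denote the $\mathcal C^r$ functions on $\mathbb R^d$ with compact support in $B$. The first lemma describes the *best response* of a DM to arbitrary measurable strategies of the others.

**LEMMA 3.1.** *Under A1–A3, there is a constant $L$ such that the following hold for all $s$ and $i$.*

(a) *For each $y_i\in Y_i$, the function $F_i^s(y_i,\cdot)$ has a unique maximizer $b_i^s(y_i)$ in $A_i$, and $\nabla_{a_i}F_i^s(y_i,b_i^s(y_i))=0$.*

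(b) *The map $b_i^s$ is Lipschitz on $Y_i$ with constant $L$.*

(c) *For every open set $B\supset Y_i$, each component of $b_i^s$ is the restriction to $Y_i$ of a function in $\mathcal C_c^{m-1}(B)$.*

**THEOREM 3.2.** *Under A1–A3, Problem TO has a solution $s^\circ$ such that $s_i^\circ=b_i^{s^\circ}$ on $Y_i$ for all $i$. In particular, each $s_i^\circ$ has the extension property of Lemma 3.1(c).*

This contains [3, Theorem 3.2], which asserts Lipschitz derivatives up to order $m-2$. From now on, $s^\circ$ denotes such a solution.

## 4. Accuracy of suboptimal strategies

The next lemma takes the place of the first-order bound of [3, Theorem 4.1].

**LEMMA 4.1.** *Under A1–A3, there is a constant $C$ such that every $n$-tuple $s$ of strategies satisfies*
$$v(s^\circ)-v(s)\le C\sum_{i=1}^n\int_{Y_i}\|s_i(y_i)-s_i^\circ(y_i)\|^2\,dy_i .$$

**Assumption A4.** Each $A_i$ is a product of compact intervals $A_{i,1},\dots,A_{i,l_i}$.

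As in the proof of [3, Theorem 4.3], fix for each $i$ a bounded open box $B_i\supset Y_i$, with side lengths $P_{i,1},\dots,P_{i,d_i}$. Fix also a *sigmoid* $\sigma$, that is, a bounded measurable function on $\mathbb R$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. The three families of basis functions of $z\in Y_i$ are
$$
\begin{aligned}
G_i(\cos)&\triangleq\Big\{\textstyle\prod_{p=1}^{d_i}\cos\big(2\pi\nu_pz_p/P_{i,p}+\theta_p\big):\ \nu_p\in\{0,1,2,\dots\},\ \theta_p\in[0,2\pi)\Big\},\\
G_i(\sigma)&\triangleq\big\{\sigma(w\cdot z+\eta):\ w\in\mathbb R^{d_i},\ \eta\in\mathbb R\big\},\\
G_i(\mathrm{Gauss})&\triangleq\big\{e^{-\|z-t\|^2/\kappa}:\ t\in\mathbb R^{d_i},\ \kappa>0\big\}.
\end{aligned}
$$
For $\star\in\{\cos,\sigma,\mathrm{Gauss}\}$, let $S_i^{(k)}(\star)$ be the set of strategies whose components have the form
$$\operatorname{Prj}_{A_{i,j}}\Big(\sum_{q=1}^kc_{j,q}\,g_{j,q}\Big),\qquad c_{j,q}\in\mathbb R,\quad g_{j,q}\in G_i(\star),\quad j=1,\dots,l_i,$$
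where $\operatorname{Prj}_{A_{i,j}}$ is the projection onto the interval $A_{i,j}$.

**LEMMA 4.2.** *Let $Y_i$ be compact, let $r\ge1$ be an integer, and let $f\in\mathcal C_c^r(B_i)$. Put $\gamma=d_i$ if $\star\in\{\cos,\mathrm{Gauss}\}$, and $\gamma=r+3d_i/2$ if $\star=\sigma$. There is a constant $C$ such that, for every $k\ge1$, some linear combination $h$ of $k$ elements of $G_i(\star)$ satisfies*
$$\|f-h\|_{L^2(Y_i)}\le Ck^{-r/\gamma}.$$

The main result follows from the last two lemmas.

**THEOREM 4.3.** *Assume A1–A4, let $\star\in\{\cos,\sigma,\mathrm{Gauss}\}$, and put*
$$\alpha=\frac{2(m-1)}{\bar d}\ \text{ for cosines and Gaussians},\qquad \alpha=\frac{4(m-1)}{2(m-1)+3\bar d}\ \text{ for sigmoids}.$$
*There is a constant $C>0$ such that, for every $k\ge1$, some strategies $\tilde s_i^{(k)}\in S_i^{(k)}(\star)$, $i=1,\dots,n$, satisfy*
$$v(s^\circ)-v(\tilde s^{(k)})\le Ck^{-\alpha}.$$

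**COROLLARY 4.4.** *Under A1–A4, the bound $Ck^{-1/2}$ holds for cosines and Gaussians if $m\ge\bar d/4+1$, and for sigmoids if $m\ge\bar d/2+1$. In particular, it holds*

(i) *for cosines and sigmoids, if $m>\bar d/2+2$;*

(ii) *for Gaussians, if $m$ is odd and $m>\bar d+1$.*

Items (i) and (ii) are the full statement of [3, Theorem 4.3]. The parity condition in (ii) plays no role in our proof.

## 5. Application example: A firm with two divisions

In the production model of [3, section 5], two divisions choose quantities $a_1,a_2\in[0,12]$ of goods that will be sold at prices $x=(\xi,\zeta)\in[2,10]^2$. Division $i$ observes forecasts $y_i\in[2,10]^{d_i}$. The profit is
$$u=\xi a_1+\zeta a_2-\tfrac12a_1^2-0.15\,a_1a_2-\tfrac12a_2^2 .$$

**PROPOSITION 5.1.** *In this model, let $\rho$ be positive and of class $\mathcal C^\infty$ near $X\times Y$. Then the conclusion of Theorem 4.3 holds with every $\alpha>0$ for cosines and Gaussians, and with every $\alpha\in(0,2)$ for sigmoids. The constant depends on $\alpha$.*

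The truncated Gaussian forecasts used in [3] meet this hypothesis.

## 6. Discussion

**6.1. Dependence on the dimension.** As in [3], an exponent independent of $\bar d$ is obtained by letting $m$ grow linearly with $\bar d$. The constants depend on the problem data, including the dimensions, and we make no claim about their growth. For cosines and Gaussians, the basis functions used in the proof do not depend on $u$ or $\rho$. Adjustable inner parameters are therefore not needed for these two estimates.

**6.2. Size of the coefficients.** The sets $S_i^{(k)}(\star)$ allow arbitrary real coefficients, here and in [3]. Our Gaussian construction uses this freedom, and its coefficients may grow quickly with $k$. The constructions in [3] keep them bounded, although the theorem does not assert this. We do not propose our construction as a numerical method.

**6.3. The exponent for sigmoids.** This exponent was chosen for brevity of proof and can be improved. By [1, Theorem 1], if $\int\|\omega\|\,|\hat f(\omega)|\,d\omega<\infty$, then a constant plus $k$ sigmoidal units approximates $f$ on a bounded set with mean-square error $O(1/k)$. For $f\in\mathcal C_c^{m-1}(B_i)$ and $m>\bar d/2+2$, the integral is finite by the Plancherel identity and the Cauchy–Schwarz inequality. A constant costs one more unit, so Lemma 4.1 then gives a loss $O(1/k)$. This remark is not used below.

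## 7. Proofs

The letter $C$ denotes constants that may change from line to line. They never depend on $k$ or on the truncation order $N$.

**Proof of Lemma 3.1.** Write $F=F_i^s$, $b=b_i^s$, and $z=y_i$. The derivatives of $\rho u$ up to order $m$ are continuous and bounded on a neighborhood of the compact set $X\times Y\times A$. The strategies $s_{-i}$ do not depend on $(z,a_i)$. We may therefore differentiate under the integral sign, and $F$ is of class $\mathcal C^m$ near $Y_i\times A_i$. On $Y_i\times A_i$ we have
$$\nabla^2_{a_ia_i}F\preceq-2\tau\rho_i(z)I\preceq-\mu I,\qquad\|\nabla^2_{a_iz}F\|\le M, \tag{2}$$
with constants $\mu,M>0$ independent of $s$ and $i$.

(a) By (2), $F(z,\cdot)$ is strictly concave, so its maximizer is unique. By A3, the maximizer is interior, so the gradient vanishes there.

(b) Let $z_0\in Y_i$. By (2), the implicit function theorem applies to the equation $\nabla_{a_i}F=0$ at $(z_0,b(z_0))$. It gives an open ball $U\subset\mathbb R^{d_i}$ centered at $z_0$ and a $\mathcal C^{m-1}$ map $\beta:U\to\operatorname{int}A_i$ with $\nabla_{a_i}F(z,\beta(z))=0$. A stationary point of a concave function is a maximizer, so $\beta=b$ on $U\cap Y_i$. On this set, (2) yields
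$$\|D\beta\|=\big\|(\nabla^2_{a_ia_i}F)^{-1}\nabla^2_{a_iz}F\big\|\le L\triangleq M/\mu .$$
Since $Y_i$ is convex, integration along segments proves (b).

(c) Shrink the balls so that they lie in $B$, and cover $Y_i$ by finitely many of them, $U_q$, with associated maps $\beta_q$. Choose $\chi_q\in\mathcal C_c^\infty(U_q)$ with $\sum_q\chi_q=1$ on $Y_i$. Then $\sum_q\chi_q\beta_q$ is the required extension. ∎

**Proof of Theorem 3.2.** Let $K$ be the set of $n$-tuples of strategies that are Lipschitz with constant $L$. By the Arzelà–Ascoli theorem, $K$ is compact in the supremum norm. The functional $v$ is continuous in this norm, so it has a maximizer $s^\circ$ on $K$.

Take any $n$-tuple $s$. For $i=1,\dots,n$ in turn, replace its $i$th entry by the best response to the current tuple. By (1), no step decreases $v$. By Lemma 3.1(b), the final tuple lies in $K$. Hence $v(s)\le v(s^\circ)$, and $s^\circ$ solves Problem TO.

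By optimality and (1),
$$\int_{Y_i}\Big[F_i^{s^\circ}\big(y_i,b_i^{s^\circ}(y_i)\big)-F_i^{s^\circ}\big(y_i,s_i^\circ(y_i)\big)\Big]dy_i\le0 .$$
The integrand is continuous and nonnegative, and $Y_i$ is the closure of its interior. So the integrand vanishes on $Y_i$, and uniqueness of the maximizer gives $s_i^\circ=b_i^{s^\circ}$. ∎

**Proof of Lemma 4.1.** Let $\Lambda$ bound $\|\nabla^2_{aa}u\|$ on $X\times Y\times A$, and put $\Delta_i=s_i-s_i^\circ$. Since $A$ is convex, Taylor's formula gives
$$u(x,y,s^\circ(y))-u(x,y,s(y))\le-\sum_i\nabla_{a_i}u(x,y,s^\circ(y))\cdot\Delta_i(y_i)+\frac\Lambda2\sum_i\|\Delta_i(y_i)\|^2 .$$
Multiply by $\rho$ and integrate. The $i$th linear term becomes
$$-\int_{Y_i}\nabla_{a_i}F_i^{s^\circ}\big(y_i,s_i^\circ(y_i)\big)\cdot\Delta_i(y_i)\,dy_i,$$
which is zero by Theorem 3.2 and Lemma 3.1(a). The claim follows with $C=\frac\Lambda2\max_i\max_{Y_i}\rho_i$. ∎

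**Proof of Lemma 4.2.** Write $d=d_i$. It suffices to construct, for each integer $N\ge1$, an approximant with error at most $CN^{-r}$ and at most $C_0N^\gamma$ terms, where $C_0$ is a constant. Indeed, for $k\ge C_0$ we then take $N=\lfloor(k/C_0)^{1/\gamma}\rfloor$ and pad with zero coefficients. For $k<C_0$ we take $h=0$ and enlarge $C$.

*Step 1: Fourier truncation.* Let $g\in\mathcal C^r(\mathbb R^d)$ be real and periodic with respect to a box $Q$ with side lengths $P_1,\dots,P_d$. For $\nu\in\mathbb Z^d$, put $|\nu|=\max_p|\nu_p|$ and $\omega_\nu=(2\pi\nu_p/P_p)_{p=1}^d$. Let $c_\nu$ be the Fourier coefficients of $g$, and set
$$g_N(z)\triangleq\sum_{|\nu|<N}c_\nu e^{\mathrm i\omega_\nu\cdot z}.$$
This function is real. Parseval's identity, applied to the derivatives $\partial_p^rg$, shows that $W\triangleq\sum_\nu|\nu|^{2r}|c_\nu|^2<\infty$. Hence
$$\|g-g_N\|^2_{L^2(Q)}=\operatorname{vol}(Q)\sum_{|\nu|\ge N}|c_\nu|^2\le\operatorname{vol}(Q)\,W N^{-2r}. \tag{3}$$
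Since $r\ge1$, the Cauchy–Schwarz inequality also gives
$$\sum_{|\nu|<N}|c_\nu|\,\|\omega_\nu\|\le C(2N)^{d/2}W^{1/2}. \tag{4}$$

*Step 2: Cosines.* Take $Q=B_i$, and let $g$ be the periodic extension of $f|_{B_i}$. It is of class $\mathcal C^r$ because $f$ has compact support in $B_i$. The function $g_N$ is a real combination of $(2N-1)^d$ products of univariate sines and cosines. These products belong to $G_i(\cos)$, because $\sin t=\cos(t+3\pi/2)$. By (3), $h=g_N$ has the required accuracy.

*Step 3: Sigmoids.* Keep $g$ as in Step 2. Taking real parts term by term, write
$$g_N(z)=\sum_{|\nu|<N}\phi_\nu(w_\nu\cdot z),\qquad\phi_\nu(t)\triangleq\operatorname{Re}\big(c_\nu e^{\mathrm i\|\omega_\nu\|t}\big).$$
Here $w_\nu=\omega_\nu/\|\omega_\nu\|$ for $\nu\ne0$, and $w_0$ is any unit vector. The function $\phi_\nu$ is Lipschitz with constant $|c_\nu|\,\|\omega_\nu\|$.

Choose $T>\max_{Y_i}\|z\|$ and $J=\lceil N^{r+d/2}\rceil$, and put $t_q=-T+2Tq/J$. On $(-T,T]$, replace $\phi_\nu$ by the staircase that equals $\phi_\nu(t_q)$ on $(t_q,t_{q+1}]$, $q=0,\dots,J-1$. This staircase is a linear combination of the $J$ steps $\mathbf 1_{\{t>t_q\}}$. By (4), the replacements change $g_N$ on $Y_i$ by at most
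$$\frac{2T}{J}\sum_{|\nu|<N}|c_\nu|\,\|\omega_\nu\|\le CN^{-r}.$$

As $\lambda\to+\infty$, the function $\sigma(\lambda(w_\nu\cdot z-t_q))$ converges boundedly to $\mathbf 1_{\{w_\nu\cdot z>t_q\}}$ outside a hyperplane, and hence in $L^2(Y_i)$. For large $\lambda$, substituting these sigmoids for the finitely many steps adds an error of at most $N^{-r}$. Together with (3), this gives accuracy $CN^{-r}$ with at most $(2N)^dJ\le2^{d+1}N^{r+3d/2}$ terms.

*Step 4: Gaussians.* Define $\varphi$ on $(0,\infty)^d$ by
$$\varphi(e^{z_1},\dots,e^{z_d})=e^{\|z\|^2}f(z),$$
and set $\varphi=0$ elsewhere. Its support is a compact subset of $(0,\infty)^d$, so $\varphi\in\mathcal C^r(\mathbb R^d)$. Choose $R$ with $e^{z_p}<R$ for all $z\in Y_i$ and all $p$. Apply Step 1, with $Q=(0,2\pi)^d$, to
$$g(\theta)\triangleq\varphi(R\cos\theta_1,\dots,R\cos\theta_d).$$
Since $g$ is even in each variable, $g_N$ is a real combination of the products $\prod_p\cos(\nu_p\theta_p)$ with $0\le\nu_p<N$. It is therefore a polynomial in $\cos\theta_1,\dots,\cos\theta_d$ of degree less than $N$ in each variable.

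Put $\theta_p(z)=\arccos(e^{z_p}/R)$. On $Y_i$ we have $f(z)=e^{-\|z\|^2}g(\theta(z))$, and we define
$$h(z)\triangleq e^{-\|z\|^2}g_N(\theta(z)).$$
Because $\cos\theta_p(z)=e^{z_p}/R$, the function $h$ is a linear combination of the $N^d$ Gaussians
$$e^{-\|z\|^2+\nu\cdot z}=e^{\|\nu\|^2/4}\,e^{-\|z-\nu/2\|^2},\qquad\nu\in\{0,\dots,N-1\}^d .$$
The map $z\mapsto\theta(z)$ is a diffeomorphism of $(-\infty,\log R)^d$ onto $(0,\pi/2)^d$. Its Jacobian determinant is bounded away from zero on the compact set $Y_i$. A change of variables and (3) give
$$\|f-h\|_{L^2(Y_i)}\le C\|g-g_N\|_{L^2(Q)}\le CN^{-r}.\qquad∎$$

**Proof of Theorem 4.3.** By Theorem 3.2, each component $s^\circ_{i,j}$ extends to a function in $\mathcal C_c^{m-1}(B_i)$. Apply Lemma 4.2 with $r=m-1$. Since $d_i\le\bar d$, we have $2r/\gamma\ge\alpha$, so we obtain $k$-term combinations $h_{i,j}$ with
$$\|s^\circ_{i,j}-h_{i,j}\|^2_{L^2(Y_i)}\le Ck^{-\alpha}.$$
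Set $\tilde s^{(k)}_{i,j}=\operatorname{Prj}_{A_{i,j}}(h_{i,j})$. The projection does not increase the error, because $s^\circ_{i,j}$ takes its values in $A_{i,j}$. By A4, these components form strategies in $S_i^{(k)}(\star)$. Lemma 4.1 completes the proof. ∎

**Proof of Corollary 4.4.** The inequality $\alpha\ge1/2$ is equivalent to $m-1\ge\bar d/4$ for cosines and Gaussians, and to $m-1\ge\bar d/2$ for sigmoids. Each of (i) and (ii) implies both conditions. ∎

**Proof of Proposition 5.1.** Assumption A1 holds for every $m$, A2 holds with $\tau=1/2$, and A4 is clear. For any strategy $s_2$, the conditional expected profit of the first division is maximized at
$$\mathbb E[\xi\mid y_1]-0.15\,\mathbb E[s_2(y_2)\mid y_1]\in[0.2,10]\subset(0,12).$$
The same holds for the second division, which proves A3. As $m\to\infty$, the two exponents in Theorem 4.3 tend to $\infty$ and $2$, respectively. ∎

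## REFERENCES

[1] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, 39 (1993), pp. 930–945.

[2] G. Gnecco and M. Sanguineti, *Team optimization problems with Lipschitz continuous strategies*, Optim. Lett., 5 (2011), pp. 333–346.

[3] G. Gnecco, M. Sanguineti, and M. Gaggero, *Suboptimal solutions to team optimization problems with stochastic information structure*, SIAM J. Optim., 22 (2012), pp. 212–243.

[4] S. Guo, H. Xu, and L. Zhang, *Continuous behavioural function equilibria and approximation schemes in Bayesian games with non-finite type and action spaces*, preprint, arXiv:1710.04968, 2017.

[5] A. Gupta, S. Yüksel, T. Başar, and C. Langbort, *On the existence of optimal policies for a class of static and sequential dynamic teams*, SIAM J. Control Optim., 53 (2015), pp. 1681–1712.

[6] G. He, D. Filipović, and L. Gonon, *Random feature neural networks for stochastic optimal control*, preprint, arXiv:2611.30804, 2026.

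[7] K. H. Kim and F. W. Roush, *Team Theory*, Ellis Horwood, Chichester, UK, 1987.

[8] J. Marschak and R. Radner, *Economic Theory of Teams*, Yale University Press, New Haven, CT, 1972.

[9] H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput., 8 (1996), pp. 164–177.

[10] H. N. Mhaskar and C. A. Micchelli, *Degree of approximation by neural and translation networks with a single hidden layer*, Adv. in Appl. Math., 16 (1995), pp. 151–183.

[11] R. B. Platte and T. A. Driscoll, *Polynomials and potential theory for Gaussian radial basis function interpolation*, SIAM J. Numer. Anal., 43 (2005), pp. 750–766.

[12] R. Radner, *Team decision problems*, Ann. Math. Statist., 33 (1962), pp. 857–881.

[13] N. Saldi, S. Yüksel, and T. Linder, *Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control*, IEEE Trans. Automat. Control, 62 (2017), pp. 2360–2373.

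[14] Z. Su and H. Xu, *Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis*, preprint, arXiv:2511.15457, 2025.
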